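\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OU}{\mathcal{U}}
\newcommand{\Gm}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{LASSO Least-squares Monte Carlo without Sparsity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized regression is used to value large option portfolios and to estimate their Value-at-Risk (VaR). Its usual justification assumes that few basis functions matter and that the design is well conditioned. This paper removes both assumptions. For $p$ Gaussian risk factors with arbitrary correlations, a bound on the gross delta of the payoffs forces every Bermudan continuation value to be close to a polynomial with polylogarithmically many terms in $p$. LASSO least-squares Monte Carlo then attains accuracy $\eps$ from $(\log p)^{k_\eps+O(1)}$ paths, where $k_\eps\sim(2/\theta)\log(1/\eps)$ and $e^{\theta}$ is the smallest ratio of consecutive dates. No algorithm improves this exponent by more than a constant, and any basis fixed in advance needs $p^{(1-o(1))k_\eps}$ functions. As $\eps\to0$, over a wide range of $p$, the optimal number of paths is $\exp\{(1+o(1))\theta^{-1}\log^2(1/\eps)\}$, and the same procedure attains it. We also obtain upper and lower bounds for VaR, with no condition on the loss density.
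\end{abstract}

\section{Introduction}
To measure the risk of a position with an early exercise right, one needs its value at a future horizon $T_0$,
\[
U_0=\sup_{\tau}\E(Z_\tau\mid X_{T_0}),
\]
as a function of the risk factors $X_{T_0}\in\R^p$. Here $Z$ is the discounted payoff and $\tau$ ranges over exercise policies. The least-squares Monte Carlo (LSM) method of Longstaff and Schwartz (2001) fits this function by successive regressions, usually on polynomials. The number of monomials of degree $k$ is of order $p^k$, which soon exceeds the number $N$ of paths.

Chen, Sit and Wong (2019) proposed to fit the regressions by the LASSO and called the procedure LLSM. With $M$ basis functions, their bound for VaR has order $\{s_0\log M/(N\phi_0^2)\}^{1/2}$, where $s_0$ counts the active basis functions and $\phi_0$ is a compatibility constant. This leaves open whether $s_0$ is small, or $\phi_0$ large, for actual options. Both are doubtful at first sight: a rainbow option involves all its assets, and those assets may be nearly collinear.

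Other results do not settle the question. Egloff (2005) and Zanger (2013) bound the error of LSM through an approximation error, whose classical estimates deteriorate with $p$. Yang and Li (2024) use a sparse Hermite basis that is fixed in advance. Gonon (2024) approximates continuation values by neural networks of size polynomial in $p$. Nested simulation estimates a risk measure at a dimension-free rate (Gordy and Juneja, 2010; Giles and Haji-Ali, 2019), but it branches the paths and does not return a fitted value function.

The closest structural results come from another literature. Austin (2016), following Friedgut (1998), showed that a function of \emph{independent} variables whose gradient is bounded in $\ell_1$ is close to a function of few of them. He asked which non-product measures behave similarly. For arbitrary Gaussian covariances, De, Nadimpalli, O'Donnell and Servedio (2024) and Nadimpalli (2026) sparsify one particular function, the supremum. Eskenazis and Ivanisvili (2022) use the Bohnenblust--Hille inequality to learn bounded low-degree polynomials of independent signs from $O(\log p)$ samples. This paper treats every Gaussian covariance and every function with a mean-square $\ell_1$ bound on its gradient. In financial terms, that is a bound on the gross delta.

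\subsection{Summary of Contributions}
\begin{enumerate}
\item \textbf{Sparsity is proved.} Under a gross delta bound, each continuation value is close to a polynomial whose coefficients have $\ell_1$ norm polylogarithmic in $p$ (Theorem \ref{t1}). The correlation matrix may be singular, and the payoff need not be convex or smooth. The proof rests on two inequalities of Bohnenblust--Hille type for non-orthogonal coordinates.
\item \textbf{LLSM has the minimax exponent.} We bound the error of LLSM against the true continuation values, with no compatibility, irrepresentability or no-ties condition (Theorem \ref{t2}). The leading exponent is optimal among all algorithms, both as $p\to\infty$ and as $\eps\to0$ (Theorem \ref{t3}). In effect, the penalty replaces $p$ by $\log p$.
\item \textbf{VaR without a density condition.} The valuation error controls the VaR error automatically. From independent paths, VaR can be estimated consistently, uniformly over portfolios and correlations, if $\log p=N^{o(1)}$. This is necessary already for European positions (Theorem \ref{t4}).
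\end{enumerate}

\subsection{Organization of the Paper}
Section 2 describes the procedure and states the theorems. Section 3 verifies the conditions for standard contracts, and Section 4 lists what remains open. All proofs are in the Appendix.

\section{Methodology}
Let $0<T_0<T_1<\dots<T_L$, where $T_0$ is the risk horizon and $T_1,\dots,T_L$ are the exercise dates. Let $\varphi(x)\in\R^M$ list the monomials of degree at most $k$ in $x\in\R^p$. We study LLSM with a fresh batch of paths at each date.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: LLSM with degree $k$ and penalty $\lambda$.} Set $\hat U_L=-\infty$. For $j=L-1,\dots,0$:
\begin{enumerate}
\item Simulate $N$ new independent paths and put $\xi^i=X^i_{T_j}/\sqrt{T_j}$.
\item On path $i$, let $Y^i$ be the payoff $Z_l$ at the first $l>j$ with $Z_l\ge\hat U_l$.
\item Let $\hat a$ minimize $N^{-1}\sum_i\{Y^i-a\cdot\varphi(\xi^i)\}^2+\lambda\|a\|_1$, and set $\hat U_j=\hat a\cdot\varphi(X_{T_j}/\sqrt{T_j})$.
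\end{enumerate}
\hrule

\subsection{Preliminaries and Notation}
Let $v_1,\dots,v_p$ be unit vectors spanning a Euclidean space $H$, and let $W$ be a standard Brownian motion in $H$. The risk factors are $X_t=(\ip{v_i}{W_t})_{i\le p}$. Every correlation matrix arises in this way. Write $|\cdot|$ for the Euclidean norm, and define the dual pair of norms
\[
|u|_\infty=\max_i|\ip{v_i}{u}|\le|u|,\qquad |w|_1=\min\Big\{\sum_i|c_i|:\ w=\sum_ic_iv_i\Big\}\ge|w|.
\]
The payoffs, discounted to $T_0$, are $Z_j=f_j(W_{T_j})$. Constant volatilities and deterministic drifts, physical before $T_0$ and risk-neutral after it, are absorbed into $f_j$. We impose two conditions, in which the constant $1$ fixes the monetary unit.
\begin{enumerate}
\item[(A1)] The $f_j$ are weakly differentiable and $T_L\,\E\max_j|\nabla f_j(W_{T_j})|_1^2\le1$.
\item[(A2)] $\E\max_jZ_j^4\le1$.
\end{enumerate}
If $Z_j=F(X_{T_j})$ with $F$ smooth, then $|\nabla f_j|_1\le\sum_i|\partial_iF|$, the gross delta. More generally, $|\nabla f_j|_1$ is at most the local Lipschitz constant of $F$ for the sup norm. A portfolio satisfying (A1) and (A2) is called \emph{admissible}.

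The values $V_j$ and continuation values $U_j$ are the functions of $W_{T_j}$ given by
\[
V_L=Z_L,\qquad U_j=\E(V_{j+1}\mid W_{T_j})\quad(0\le j<L),\qquad V_j=\max(Z_j,U_j)\quad(1\le j<L).
\]
We write $\|\cdot\|$ for the $L^2$ norm. For a fitted function it is taken over an independent path. Throughout, $G,G',G_1,\dots$ are independent standard Gaussian vectors, and
\[
\Delta(g)^2=\E|\nabla g(G)|_1^2,\qquad \OU_\rho g(x)=\E g\big(\rho x+\sqrt{1-\rho^2}\,G\big).
\]
The rates are expressed through
\[
n=\log(ep),\qquad\theta=\min_{0\le j<L}\log\frac{T_{j+1}}{T_j},\qquad k_\eps=\min\big\{k\ge1:\ e^{-\theta k/2}/\sqrt k\le\eps\big\}.
\]
Thus $k_\eps\sim(2/\theta)\log(1/\eps)$ as $\eps\to0$. Constants $C,c$ may depend on the dates and on the levels $\kappa,\alpha$ below. Subscripts show further dependence. No constant depends on $p$, the correlations or the payoffs.

\subsection{Convergence Results for Valuation}
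After rescaling, each $U_j$ equals $\OU_\rho g$ with $\|g\|\le1$, $\Delta(g)\le1$ and $\rho\le e^{-\theta/2}$; see Lemma \ref{l6}. Our first theorem describes such functions.

\begin{theorem}\label{t1}
Let $\|g\|\le1$, $\Delta(g)\le1$, $0<\rho\le1$, $k\ge1$ and $0<\delta<1$. Put $\xi=(\ip{v_i}{G})_{i\le p}$. There is $a\in\R^M$ such that
\[
\|\OU_\rho g(G)-a\cdot\varphi(\xi)\|\le\frac{\rho^{k+1}}{\sqrt{k+1}}+\delta
\]
and, with $C$ absolute,
\[
\|a\|_1\le\min\Big\{C_{k,\delta}\,n^{(k+1)/2},\ \ (2kn)^{Ck\log(2k)}\max_{0\le l\le k}(\rho^l/\delta)^l\Big\}.
\]
\end{theorem}
\begin{proof} See Appendix A.1. \end{proof}

\begin{remark}
Sampling $s$ monomials with probabilities proportional to $|a_m|$ (Maurey's argument) gives an $s$-term polynomial within $\|a\|_1(2k)^{k/2}/\sqrt s$ of $a\cdot\varphi$. So $C_{k,\delta}n^{k+1}$ terms suffice. With $\rho=1$, every function with $\Delta(g)\le1$ is within $\eps$ of a function of $C_\eps n^{O(1/\eps^2)}$ of the $p$ factors. This is an analogue of Austin's theorem for all Gaussian measures.
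\end{remark}

\begin{theorem}\label{t2}
Assume (A1) and (A2), and let $\eps,\kappa\in(0,1)$. Put $\beta=\kappa/(3L)$ and $\delta=\eps(\sqrt\beta/19)^L$. Run Algorithm 1 with $k=k_\delta$ and $\lambda=(C_0k)^k(\beta\delta)^{-1}\sqrt{n/N}$, where $C_0$ is a large absolute constant. If
\[
N\ge\min\Big\{C_\eps\,n^{k_\eps+C},\ \ \exp\big\{\theta^{-1}\log^2(1/\eps)\big\}\,(2k_\eps n)^{Ck_\eps\log(2k_\eps)}\Big\},
\]
then $\max_{0\le j<L}\|\hat U_j-U_j\|\le\eps$ with probability at least $1-\kappa$.
\end{theorem}
\begin{proof} See Appendix A.2. \end{proof}

To judge these bounds, consider any randomized algorithm that knows the correlations, evaluates the payoffs at adaptively chosen points, and then outputs functions $\hat U_j$. Let $N^*(\eps,p)$ be the least number of evaluations that gives $\max_j\|\hat U_j-U_j\|\le\eps$ with probability at least $0.9$, for all correlations and all admissible portfolios. Algorithm 1 uses at most $L^2N$ evaluations.

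\begin{theorem}\label{t3}
Let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(i)] If $p\ge C_\eps$, then $N^*(\eps,p)\ge c_\eps\,n^{k_\eps-C}$.
\item[(ii)] If $p\ge1/\eps$, then $\log N^*(\eps,p)\ge(1-o(1))\,\theta^{-1}\log^2(1/\eps)$ as $\eps\to0$.
\item[(iii)] Let $p\ge C_\eps$ and let the factors be independent. Suppose that linear spaces of dimension at most $M$, one for each date, approximate the continuation values of every admissible portfolio within $\eps$. Then $M\ge c_\eps\,p^{k_\eps-C\log k_\eps}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix A.3. \end{proof}

\begin{remark}
Theorems \ref{t2} and \ref{t3} match in two regimes. For fixed small $\eps$ and $p\to\infty$,
\[
N^*(\eps,p)=(\log p)^{k_\eps+O(1)},
\]
where the $O(1)$ does not depend on $\eps$. For $\eps\to0$ with $p\ge1/\eps$ and $\log\log p=o\{\log(1/\eps)/\log\log(1/\eps)\}$,
\[
\log N^*(\eps,p)\sim\theta^{-1}\log^2(1/\eps).
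\]
This corresponds to an error of $\exp\{-(1+o(1))\sqrt{\theta\log N}\}$. LLSM attains both rates. Ordinary least squares needs $N\ge M$, so by (iii) LSM requires essentially the same power of $p$ as LLSM requires of $\log p$.
\end{remark}

\subsection{Convergence Results for VaR}
Let $\pi_0$ be the known current price and fix $\alpha\in(0,1/2)$. Let $\VaR$ be the $(1-\alpha)$-quantile of the loss $\pi_0-U_0$, and let $\ES$ be its expected shortfall at that level. Define $\widehat\VaR$ and $\widehat\ES$ from the law of $\pi_0-\hat U_0$. Sampling this law needs no further payoff evaluations.

\begin{theorem}\label{t4}
Let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(i)] On the event in Theorem \ref{t2}, $|\widehat\VaR-\VaR|\le C\eps^{2/3}$ and $|\widehat\ES-\ES|\le\eps/\sqrt\alpha$.
\item[(ii)] Let $L=1$ and $p\ge C_\eps$. Suppose an estimator knows the correlations and observes $N$ independent paths with their payoffs. If it is within $\eps$ of $\VaR$ with probability at least $0.9$, for all correlations and all admissible portfolios, then $N\ge c_\eps\,n^{k_\eps/2-C}$.
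\end{enumerate}
\end{theorem}
\begin{proof} See Appendix A.4. \end{proof}

\begin{remark}
For VaR accuracy $\eps$ from independent paths, the exponent of $\log p$ therefore lies between $1-o(1)$ and $3+o(1)$ times $\theta^{-1}\log(1/\eps)$ when $L=1$. It is finite for each $\eps$ and unbounded as $\eps\to0$. This gives the consistency threshold $\log p=N^{o(1)}$.
\end{remark}

\section{Examples}
Consider the Black--Scholes model $S_{it}=\exp\{m_i(t)+\sigma_iX_{it}\}$, with uniformly bounded $m_i$ and with $0\le\sigma_i\le\bar\sigma$.

\subsection{Rainbow Options}
The call on the minimum, $(\min_iS_{it}-K)^+$, is at most $S_{1t}$ and has gross delta at most $\bar\sigma S_{1t}$. A put on any order statistic is at most $K$ and has gross delta at most $\bar\sigma K$. In European or Bermudan form, these contracts are admissible after a rescaling that does not depend on $p$ or the correlations. In the rainbow example of Chen, Sit and Wong (2019), $T_1/T_0=27$ and the basis is cubic. The truncation term in Theorem \ref{t1} is then $27^{-2}/2<7\times10^{-4}$.

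\subsection{Basket and Spread Options}
If $\psi$ is $1$-Lipschitz and $\sum_i|w_i|\le1$, the payoff $\psi(\sum_iw_iS_{it})$ has gross delta at most $\bar\sigma\sum_i|w_i|S_{it}$. Minkowski's inequality gives (A1) and (A2), again after a rescaling free of $p$.

\section{Conclusion}
In Gaussian factor models, the sparsity on which LLSM relies follows from a bound on the gross delta, and the procedure has the optimal sample size exponent for valuation.

The results have limits. They count paths: solving the LASSO still involves about $p^k$ monomials. The constants are large and grow exponentially with $L$, and we make no numerical claims. Reuse of paths across dates and state-dependent dynamics, such as the LIBOR market model, are not covered. The exact exponent for VaR remains open, as does the exponent for valuation between the two regimes of Remark 2.

\section*{Appendix A: Proofs of the convergence results}
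\subsection*{A.1 Proof of Theorem \ref{t1}}
For $I=(i_1,\dots,i_k)$ put $v_I=v_{i_1}\otimes\dots\otimes v_{i_k}$. On $H^{\otimes k}$, let $|S|$ be the Euclidean norm, let $|S|_\infty=\max_I|\ip S{v_I}|$, and let $|A|_1=\min\{\sum|c_I|:A=\sum c_Iv_I\}$ be the dual of $|\cdot|_\infty$. We use three standard facts.
\begin{enumerate}
\item[(F1)] A Gaussian polynomial $Y$ of degree at most $b$ has $\|Y\|_{L^q}\le(q-1)^{b/2}\|Y\|$ for $q\ge2$. Hence $m$ such polynomials satisfy $\|\max_i|Y_i|\|\le m^{1/q}q^{b/2}\max_i\|Y_i\|$. In particular $\|\,|BG|_\infty\|\le3\sqrt n\,\|B\|_{\rm op}$.
\item[(F2)] The second moment of any norm of a centered Gaussian vector increases with the covariance matrix.
\item[(F3)] A linear functional bounded by a sum of seminorms is a sum of functionals bounded by the individual seminorms. So if $|\ip AS|\le\delta|S|+B|S|_\infty$ for all $S$, some $A'$ has $|A-A'|\le\delta$ and $|A'|_1\le B$.
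\end{enumerate}
Define symmetric Hermite tensors by $e^{\ip ux-|u|^2/2}=\sum_k\ip{h_k(x)}{u^{\otimes k}}/\sqrt{k!}$, and put $A_k(g)=\E g(G)h_k(G)$. Then $\|\ip S{h_k(G)}\|\le|S|$, different degrees are orthogonal, and
\[
\OU_\rho g=\sum_k\rho^k\ip{A_k(g)}{h_k},\qquad\sum_kk|A_k(g)|^2=\E|\nabla g(G)|^2\le\Delta(g)^2.
\]
Comparing coefficients in the generating function gives, for $a+b=k$ and $0<t<1$,
\begin{align}
\E\,g(\sqrt t\,G+\sqrt{1-t}\,G')\,h_a(G)\otimes h_b(G')&=\Big\{\tbinom kat^a(1-t)^b\Big\}^{1/2}A_k(g),\label{split}\\
\E\,g\big((G_1+\dots+G_k)/\sqrt k\big)\,G_1\otimes\dots\otimes G_k&=(k!/k^k)^{1/2}A_k(g).\label{decouple}
\end{align}

Lemmas \ref{l1} and \ref{l2} give the bound with the sharp dependence on $\delta$. Lemma \ref{l1} replaces the division into heavy and light rows that is available in orthogonal coordinates. The halving induction in Lemma \ref{l2} follows the approach of Defant, Popa and Schwarting (2010) to the Bohnenblust--Hille inequality.

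\begin{lemma}\label{l1}
Let $S$ be a matrix with $|S|\le1$. Let $(x_I)$ and $(y_J)$ be finite families with $|x_I^\top Sy_J|\le\tau$. For each $\sigma>0$ we can write $S=S_1+S_2$ with $|S_1|,|S_2|\le1$, $\max_I|S_1^\top x_I|\le\sigma$ and $\max_J|S_2y_J|\le\tau/\sigma$.
\end{lemma}
\begin{proof}
Let $S_1$ be the nearest point to $S$ subject to $|S_1^\top x_I|^2\le\sigma^2$ for all $I$. Zero is strictly feasible, so Lagrange multipliers exist. Thus $S-S_1=QS_1$, where $Q=\sum_I\mu_Ix_Ix_I^\top$ and $\mu_I\ge0$ vanishes on inactive constraints. Both $S_1=(I+Q)^{-1}S$ and $S_2=Q(I+Q)^{-1}S$ have norm at most $1$. Also $\sigma^2\sum_I\mu_I=\tr S_1^\top QS_1\le1$. Since $Q^2(I+Q)^{-2}\preceq Q$,
\[
|S_2y_J|^2\le\sum_I\mu_I(x_I^\top Sy_J)^2\le\tau^2/\sigma^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Let $K_k=(5k\sqrt n)^{\lceil\log_2k\rceil}$. For all $S\in H^{\otimes k}$,
\[
|\ip{A_k(g)}S|\le K_k\,\Delta(g)\,|S|^{1-1/k}|S|_\infty^{1/k}.
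\]
\end{lemma}
\begin{proof}
For $k=1$, use $A_1(g)=\E\nabla g(G)$. Let $k\ge2$ and $\Delta(g)=1$. Put $a=\lceil k/2\rceil$, $b=k-a$, $t=a/k$ and $q=kn$. View $S$ as a matrix with rows in $H^{\otimes a}$ and columns in $H^{\otimes b}$. Put $g_y(x)=g(\sqrt t\,x+\sqrt{1-t}\,y)$ and $S_y=Sh_b(y)$. Then $\E\Delta(g_{G'})^2\le1$ and $\E|S_{G'}|^2\le|S|^2$. By (F1),
\[
\|\,|S_{G'}|_\infty\|\le e^{a/k}q^{b/2}\max_I|S^\top v_I|.
\]
The binomial probability in \eqref{split} is taken at its mode, so it is at least $1/(k+1)$. Apply the induction hypothesis to $\ip{A_a(g_y)}{S_y}$ and then H\"older's inequality. This gives
\[
|\ip{A_k(g)}S|\le\gamma_a|S|^{1-1/a}\max_I|S^\top v_I|^{1/a},\qquad\gamma_a=\sqrt{k+1}\,e^{1/k}K_a\,q^{b/(2a)}.
\]
Symmetrically, $|\ip{A_k(g)}S|\le\gamma_b|S|^{1-1/b}\max_J|Sv_J|^{1/b}$, where $\gamma_b$ is defined with $a$ and $b$ exchanged.

Now let $|S|=1$ and $\tau=|S|_\infty$. Apply these two bounds to the two parts from Lemma \ref{l1}, and choose $\sigma$ so that $\gamma_a\sigma^{1/a}=\gamma_b(\tau/\sigma)^{1/b}$. Then
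\[
|\ip{A_k(g)}S|\le2(\gamma_a^a\gamma_b^b\tau)^{1/k}\le2e^{1/k}\sqrt{(k+1)kn}\,K_a\tau^{1/k}\le5k\sqrt n\,K_a\tau^{1/k}.
\]
Since $\lceil\log_2a\rceil=\lceil\log_2k\rceil-1$, the induction is complete.
\end{proof}

The sharp power of $n$ needs a different argument. We fill the slots of a tensor with Gaussian vectors one at a time, and show that each step can concentrate at most one remaining slot.

For a set $J$ of slots, let $S^{(J)}$ be the matrix form of $S$ with rows indexed by these slots, and put $\Gm_J(S)=S^{(J)}S^{(J)\top}$. Removing a slot from $J$ amounts to taking the partial trace of $\Gm_J(S)$ over that slot. An orthogonal projection applied to slots outside $J$ can only decrease $\Gm_J(S)$. Inequality \eqref{mono} below is a form of the weak monotonicity inequality of Lin, Kim and Hsieh (2023). The induction in Lemma \ref{l4} was suggested by the pendant pairs of Queyranne (1998).

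\begin{lemma}\label{l3}
Let $S$ have slots $0,1,2,\dots$, with $\Gm_l(S)\preceq\sigma_l^2I$ and $\sigma_l>0$ for $l=1,2$. Let $S(G)$ be its contraction with $G$ in slot $0$, and let $0<\eta<1$. Let $P_l$ be the spectral projection of $\Gm_l(S(G))$ for eigenvalues above $\eta^{-5}\sigma_l^2$, acting on slot $l$. Then $\|\,|P_1P_2S(G)|\,\|\le4\eta|S|$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projection of $\Gm_{01}(S)$ above $\sigma_1^2/\eta$. Let $\Pi'$ be that of $\Gm_{02}(\Pi S)$ above $\sigma_2^2/\eta$. Write
\[
S=R+R'+\Pi'\Pi S,\qquad R=(I-\Pi)S,\qquad R'=(I-\Pi')\Pi S.
\]
Since $\Pi\preceq\eta\sigma_1^{-2}\Gm_{01}(S)$, the partial trace of $\Pi$ over slot $0$ is at most $\eta I$. The same holds for $\Pi'$, because $\Gm_2(\Pi S)\preceq\Gm_2(S)$.

Regard orthonormal bases of the two ranges as matrices $B_a$ from slot $1$ to slot $0$ and $B'_b$ from slot $2$ to slot $0$. Then $\sum B_a^\top B_a\preceq\eta I$ and $\sum B_b'^\top B'_b\preceq\eta I$. On slots $0,1,2$, vectors in the two ranges have the forms $x=\sum B_a\otimes x_a$ and $y=\sum B'_b\otimes y_b$, with $x_a$ in slot $2$ and $y_b$ in slot $1$. By Cauchy--Schwarz,
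\begin{equation}\label{mono}
\ip xy=\sum_{a,b}\ip{B_ay_b}{B'_bx_a}\le\eta|x||y|.
\end{equation}
Hence $\|\Pi'\Pi\|_{\rm op}\le\eta$, and the third term contributes at most $\eta|S|$.

Next, write $R(G)=\sum_iG^{(i)}R_i$ as a matrix with rows in slot $1$, where $G^{(i)}$ are the coordinates of $G$. The matrix $\Gm_{01}(R)$ is dominated by both $\Gm_{01}(S)$ and $(\sigma_1^2/\eta)I$. So $\sum R_iR_i^\top$ and $\sum R_i^\top R_i$ both have operator norm at most $\sigma_1^2/\eta$. Wick's formula and $\tr(R_iR_j^\top R_iR_j^\top)\le|R_iR_j^\top|^2$ give
\[
\E|R(G)R(G)^\top|^2\le\tr\Big(\sum_iR_iR_i^\top\Big)^2+2\tr\Big(\sum_iR_i^\top R_i\Big)^2\le3\sigma_1^2|S|^2/\eta.
\]
The rank of $P_1$ is at most $\eta^5|S(G)|^2/\sigma_1^2$. Therefore
\[
\E|P_1R(G)|^2\le\E\big\{(\operatorname{rank}P_1)^{1/2}|R(G)R(G)^\top|\big\}\le\sqrt3\,\eta^2|S|^2.
\]
The same bound holds for $P_2R'(G)$. Finally, $P_1$ and $P_2$ commute, and $1+2\cdot3^{1/4}<4$.
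\end{proof}

For a function $g$ on $H^k$, put $D(g)=\E\,g(G_1,\dots,G_k)\,G_1\otimes\dots\otimes G_k$ and $\Delta(g)^2=\E\max_l|\nabla_lg|_1^2$. Integration by parts in one slot and Bessel's inequality give $|D(g)|\le\Delta(g)$.

\begin{lemma}\label{l4}
Let $k\ge2$ and $0<\eta<1$. Let $E_l\subseteq H$ be subspaces with orthogonal projections $P_{E_l}$, and put $w_l=\|\,|P_{E_l}G|_\infty\|$. Suppose $S\in E_1\otimes\dots\otimes E_k$ has $\Gm_l(S)\preceq\sigma_l^2I$, with $\sigma_l>0$, for all $l$ other than one index $l_0$. Then
\[
|\ip{D(g)}S|\le C_k\Delta(g)\Big(\eta|S|+\eta^{-3k}\max_{l\ne l_0}\sigma_lw_l\Big).
\]
\end{lemma}
\begin{proof}
Take $l_0=1$. If $k=2$, then $\ip{D(g)}S=\E\ip{\nabla_2g}{S(G_1)}$. The vector $S(G_1)$ is Gaussian with covariance at most $\sigma_2^2P_{E_2}$, so (F2) gives the claim.

If $k\ge3$, then $\ip{D(g)}S=\E\ip{D(g_{G_1})}{S(G_1)}$, where $g_{G_1}$ has its first argument frozen. Define $P_2,\dots,P_k$ from $S(G_1)$ as in Lemma \ref{l3}, and expand
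\[
S(G_1)=\sum_{J\subseteq\{2,\dots,k\}}S_J,\qquad S_J=\prod_{l\in J}P_l\prod_{l\notin J}(I-P_l)\,S(G_1).
\]
Each $S_J$ lies in $E_2\otimes\dots\otimes E_k$ and has $\Gm_l(S_J)\preceq\eta^{-5}\sigma_l^2I$ for $l\notin J$. If $|J|\le1$, the induction hypothesis applies with $\eta^{-5/2}\sigma_l$ in place of $\sigma_l$. If $|J|\ge2$, use $|D(g_{G_1})|\le\Delta(g_{G_1})$ and the bound $\|\,|S_J|\,\|\le4\eta|S|$ from Lemma \ref{l3}. Take expectations, using Cauchy--Schwarz and $\E\Delta(g_{G_1})^2\le\Delta(g)^2$. The claim follows with $C_k=kC_{k-1}+2^{k+1}$.
\end{proof}

We also need the $K$-convexity theorem (Pisier, 1989, Theorem 2.5). Let $\nu$ be a norm on $H$ with $|w|\le\nu(w)\le|w|/\zeta$, and let $\Gamma$ be a standard Gaussian vector of any dimension. For every square-integrable $H$-valued function $V$, the matrix $B=\E V(\Gamma)\Gamma^\top$ satisfies
\begin{equation}\label{pisier}
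\|\nu(B\Gamma)\|\le C\log(1+1/\zeta)\,\|\nu(V(\Gamma))\|,
\end{equation}
with $C$ absolute.

\begin{lemma}\label{l5}
For all $k\ge1$, $\delta>0$, functions $g$ on $H^k$ and $S\in H^{\otimes k}$,
\[
|\ip{D(g)}S|\le\Delta(g)\Big\{\delta|S|+C_{k,\delta}\,n^{k/2}(\log en)^{C_{k,\delta}}|S|_\infty\Big\}.
\]
\end{lemma}
\begin{proof}
The case $k=1$ is integration by parts. We use induction on $k$ and take $\Delta(g)=1$. The symbols $\Theta_i$ denote quantities bounded by $C_{k,\delta}(\log en)^{C_{k,\delta}}$. By repeating some of the $v_i$, we may assume that $n$ is large in terms of $k$ and $\delta$.

\emph{Step 1: a bound by Gaussian averages.} Let $\Gamma$ be standard Gaussian in $H^{\otimes(k-1)}$, and define the norms $\ell_l(S)=\|\,|S^{(l)}\Gamma|_\infty\|$. Let $|S|=1$ and $m=\lceil\log_2n\rceil$. Split slot $l$ into the spectral subspaces of $\Gm_l(S)$ for the intervals $(4^{-r-1},4^{-r}]$, $0\le r<m$, and $[0,4^{-m}]$. This splits $S$ into $(m+1)^k$ blocks.

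Lemma \ref{l4} applies to each block, with $\sigma_l=2^{-r}$ when slot $l$ lies in subspace number $r\le m$. If $r<m$, then $\sigma_l^2P_{E_l}\preceq4\Gm_l(S)$, so $\sigma_lw_l\le2\ell_l(S)$ by (F2). If $r=m$, then $\sigma_lw_l\le3/\sqrt n$ by (F1). Choose $\eta$ to be a small multiple of $\delta(m+1)^{-k}$ and sum over the blocks. As $n$ is large, we obtain, for all $S$ by homogeneity,
\[
|\ip{D(g)}S|\le\delta|S|+\Theta_1\sum_l\ell_l(S).
\]

\emph{Step 2: a filter.} By (F3), $D(g)=D_0+\sum_{l=1}^kD_l$ with $|D_0|\le\delta$ and $|\ip{D_l}S|\le\Theta_1\ell_l(S)$. By the Hahn--Banach theorem, $D_l^{(l)}=\E V_l(\Gamma)\Gamma^\top$ for some $V_l$ with $\|\,|V_l(\Gamma)|_1\|\le\Theta_1$.

Put $\zeta=n^{-k}$. Let $\nu$ be the norm whose unit ball is the convex hull of the $\pm v_i$ and the Euclidean ball of radius $\zeta$. Then $|w|\le\nu(w)\le\min(|w|_1,|w|/\zeta)$, and the dual norm is $\max(|u|_\infty,\zeta|u|)$. Put $Q=\sum_l\Gm_l(D_l)$. The vector $Q^{1/2}G$ has the law of a sum of independent copies of the $D_l^{(l)}\Gamma$. So \eqref{pisier} gives $\|\nu(Q^{1/2}G)\|\le\Theta_2$, where we take $\Theta_2\ge1$.

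For $s>0$ let $F=Q(Q+s^2I)^{-1}$. Then $\|(I-F)^2Q^{1/2}\|_{\rm op}\le s$, and hence
\[
\tr(I-F)^2Q=\E\ip{Q^{1/2}G}{(I-F)^2Q^{1/2}G}\le\Theta_2(3s\sqrt n+\zeta\Theta_2).
\]
With $s=\delta^2/(6k^2\Theta_2\sqrt n)$, this is at most $(\delta/k)^2$. So applying $I-F$ to slot $l$ of $D_l$ leaves a tensor of norm at most $\delta/k$. Also $F^2\preceq Q/s^2$. Using (F2), we conclude that
\begin{equation}\label{filter}
|(I-F)^{\otimes k}D(g)|\le2\delta,\qquad\|\nu(FG)\|\le\Theta_3\sqrt n.
\end{equation}

\emph{Step 3: induction.} Let $F_J$ apply $F$ to each slot in $J$. Then
\[
D(g)=(I-F)^{\otimes k}D(g)-\sum_{J\ne\emptyset}(-1)^{|J|}F_JD(g).
\]
Let $\tilde S_J$ be the contraction of $S$ with $FG_l$ in each slot $l\in J$, and let $g_J$ be $g$ with these $G_l$ frozen. Then $\ip{F_JD(g)}S=\E\ip{D(g_J)}{\tilde S_J}$ and $\E|\tilde S_J|^2\le|S|^2$. By multilinearity, independence and \eqref{filter},
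\[
|\tilde S_J|_\infty\le(|S|_\infty+\zeta|S|)\prod_{l\in J}\nu(FG_l),\qquad\Big\|\prod_{l\in J}\nu(FG_l)\Big\|\le(\Theta_3\sqrt n)^{|J|}.
\]
If $|J|<k$, apply the induction hypothesis of order $k-|J|$ and then Cauchy--Schwarz. If $|J|=k$, the scalar $\tilde S_J$ has mean zero, and we use the Poincar\'e bound $\operatorname{Var}g\le k$. Altogether,
\[
|\ip{D(g)}S|\le(2+2^k)\delta|S|+\Theta_4n^{k/2}(|S|_\infty+\zeta|S|).
\]
For large $n$ we have $\Theta_4n^{k/2}\zeta\le\delta$. Rescaling $\delta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $1\le l\le k$ and $\delta'=\delta/\sqrt k$. Lemma \ref{l2} and the weighted arithmetic--geometric mean inequality give
\[
\rho^l|\ip{A_l(g)}S|\le\delta'|S|+(\rho^lK_l/\delta')^l|S|_\infty.
\]
By \eqref{decouple} and Lemma \ref{l5}, the same holds with $C_{k,\delta}n^{(k+1)/2}$ as the last coefficient. By (F3) there is $A'_l$ within $\delta'$ of $\rho^lA_l(g)$ such that $|A'_l|_1$ is at most the smaller coefficient.

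Consider the polynomial $\E g+\sum_{l=1}^k\ip{A'_l}{h_l(G)}$. Its error is at most $\delta$ in degrees up to $k$, and at most $\rho^{k+1}/\sqrt{k+1}$ in higher degrees. The Wick product $\sqrt{l!}\,\ip{v_I}{h_l(G)}$ is a sum over the at most $l!$ partial matchings of the indices. Each term is a monomial in $\xi$ times a signed product of correlations. Hence $\|a\|_1\le1+\sum_l\sqrt{l!}\,|A'_l|_1$, which gives both bounds.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{t2}}
\begin{lemma}\label{l6}
Assume (A1) and (A2). Put $g(x)=V_{j+1}(\sqrt{T_{j+1}}\,x)$ and $\rho^2=T_j/T_{j+1}$. Then $U_j(\sqrt{T_j}\,x)=\OU_\rho g(x)$, $\|g\|\le1$ and $\Delta(g)\le1$.
\end{lemma}
\begin{proof}
The identity follows from independence of increments, which also gives $\nabla U_j=\E(\nabla V_{j+1}\mid W_{T_j})$. The weak gradient of $V_j=\max(f_j,U_j)$ equals $\nabla f_j$ or $\nabla U_j$ almost everywhere. Backward induction gives
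\[
|\nabla V_j(W_{T_j})|_1\le\E\Big(\max_{l\ge j}|\nabla f_l(W_{T_l})|_1\ \Big|\ W_{T_j}\Big),\qquad|V_j|\le\E\Big(\max_{l\ge j}|Z_l|\ \Big|\ W_{T_j}\Big).
\]
Jensen's inequality completes the proof.
\end{proof}

The next lemma adapts the usual slow-rate argument for the LASSO (B\"uhlmann and van de Geer, 2011).

\begin{lemma}\label{l7}
Let $(\xi^i,Y^i)$, $i\le N$, be independent copies of $(\xi,Y)$, with $\xi$ as in Theorem \ref{t1} and $\E Y^4\le1$. Let $N\ge n^k$, and let $\hat a$ be a LASSO solution with $\lambda$ as in Theorem \ref{t2}. Fix $a$ with $\|a\|_1\le B$, and put $\bar r=\|\E(Y\mid\xi)-a\cdot\varphi\|+\delta$. With probability at least $1-3\beta$,
\[
\min\{\|(\hat a-a)\cdot\varphi\|^2,1\}\le16(\bar r^2/\beta+\lambda B).
\]
\end{lemma}
\begin{proof}
Write $\E_N$ for the sample mean. For each coordinate $\xi_l$, the variable $\Lambda_l=(\E_N\xi_l^{2k})^{1/(2k)}$ has mean at most $\sqrt{2k}$. It is a function of $N$ independent standard Gaussians with Lipschitz constant $N^{-1/(2k)}\le n^{-1/2}$. Gaussian concentration gives $\Pr(\max_l\Lambda_l>\sqrt{2k}+2+t)\le e^{-t^2/2}$. By H\"older's inequality, $\E_N\varphi_m^2\le\max(1,\max_l\Lambda_l)^{2k}$ for every $m$. Also $\log(2M)\le2kn$. For independent random signs $s_i$, it follows that
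\[
\mathcal R:=\E\max_m\Big|N^{-1}\sum_is_i\varphi_m(\xi^i)\Big|\le(Ck)^{k/2}\sqrt{n/N},
\]
with $C$ absolute.

Put $Y'=Y\mathbf 1_{\{|Y|\le1/\delta\}}$, $e=Y'-\E(Y'\mid\xi)$ and $r=Y-a\cdot\varphi-e$. Then $|e|\le2/\delta$, and $\|r\|\le\bar r$ because $\|Y-Y'\|\le\delta$. Let $R=4(\bar r^2/\beta+\lambda B)/\lambda$ and $\psi(u)=\min(u^2,2\cdot9^k)$. The function $\psi$ is $3^{k+1}$-Lipschitz. Symmetrization and contraction give
\[
\E\max_m|\E_Ne\varphi_m|\le4\mathcal R/\delta,\qquad\E\sup_{\|b\|_1\le R}(\E-\E_N)\psi(b\cdot\varphi)\le2\cdot3^{k+1}R\,\mathcal R.
\]
By Markov's inequality, with probability at least $1-3\beta$, the maximum is at most $\lambda/4$, the supremum is at most $\lambda R$, and $\E_Nr^2\le\bar r^2/\beta$.

On this event put $f=(\hat a-a)\cdot\varphi$. Optimality of $\hat a$ gives
\[
\E_Nf^2+\lambda\|\hat a\|_1\le2\E_N(e+r)f+\lambda B\le\tfrac\lambda2(\|\hat a\|_1+B)+2\E_Nr^2+\tfrac12\E_Nf^2+\lambda B.
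\]
Thus $\E_Nf^2+\lambda\|\hat a-a\|_1\le\lambda R$, and so $\E\psi(f)\le2\lambda R$. If $\|f\|\le1$, then (F1) gives $\E\psi(f)\ge\E f^2-\E f^4/(2\cdot9^k)\ge\|f\|^2/2$. Otherwise $\E\psi(f)\ge\E\psi(f/\|f\|)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{l6} and Theorem \ref{t1}, each $U_j$ is within $2\delta$ of a polynomial with $\|a\|_1\le B$. Here $B$ may be either bound in Theorem \ref{t1}, taken at $\rho=e^{-\theta/2}$. Note that $k\le k_\eps+C$, that $\log(1/\eps)\le Ck_\eps$, and that
\[
\max_l(\rho^l/\delta)^l=\max_le^{l\log(1/\delta)-\theta l^2/2}\le\exp\{\log^2(1/\delta)/(2\theta)\}.
\]
So either lower bound on $N$, with the corresponding $B$, implies $N\ge n^k$ and $\lambda B\le\delta^2$.

Condition on the batches used after date $j$. For $l\ge j$, let $\tilde U_l$ be the conditional mean, given $W_{T_l}$, of the payoff from following the fitted policy after $T_l$. A wrong decision at date $l$ costs $|Z_l-U_l|$, and it occurs only if this is at most $|\hat U_l-U_l|$. As in Egloff (2005), $\tilde U_{L-1}=U_{L-1}$ and
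\[
0\le U_{l-1}-\tilde U_{l-1}\le\E\big(|\hat U_l-U_l|+U_l-\tilde U_l\ \big|\ W_{T_{l-1}}\big),\qquad j<l<L.
\]
Writing $e_l=\|\hat U_l-U_l\|$, we get $\|U_j-\tilde U_j\|\le\sum_{j<l<L}e_l$.

Lemma \ref{l7} now applies with $\bar r\le3\delta+\sum_{j<l<L}e_l$. With conditional probability at least $1-3\beta$, it gives $e_j\le18\beta^{-1/2}(\delta+\sum_{j<l<L}e_l)$, provided the right side is below $1$. By backward induction, with probability at least $1-3L\beta$,
\[
\delta+\sum_{j\le l<L}e_l\le(19/\sqrt\beta)^{L-j}\delta\le\eps\quad\text{for all }j.
\]
The proviso holds at each step because $\eps<1$.
\end{proof}

\subsection*{A.3 Proof of Theorem \ref{t3}}
\emph{The payoffs.} Choose $j$ with $T_j/T_{j+1}=e^{-\theta}$ and put $\rho=e^{-\theta/2}$. Let $d\ge\max(2k,32)$. For $x=(x_1,\dots,x_k)\in(\R^d)^k$, define
\[
F_A(x)=\Big\langle A,\frac{x_1}{|x_1|}\otimes\dots\otimes\frac{x_k}{|x_k|}\Big\rangle,
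\]
where the $d^k$ entries of $A$ are independent $\mathcal N(0,\sigma^2)$. Averaging over $A$ and a standard Gaussian $x$ gives $\E F_A^4=3\sigma^4$ and $\E|\nabla F_A|^2=k\sigma^2(d-1)/(d-2)\le2k\sigma^2$.

We use two designs, in each of which $|\nabla F_A|_1\le\omega|\nabla F_A|$.
\begin{itemize}
\item The \emph{net design} needs $p\ge5^{kd}$. The $v_i$ form a $1/2$-net of the unit sphere of $H=\R^{kd}$. Then $|u|_\infty\ge|u|/2$, so $\omega=2$.
\item The \emph{independent design} needs $p\ge kd$. The $v_i$ are orthonormal, and $\omega=\sqrt{kd}$.
\end{itemize}
Take $\sigma=c_0/(\omega\sqrt k)$. Consider the three portfolios that pay $F_A$, $F_A^+$ or $F_A^-$, evaluated at $W_{T_{j+1}}/\sqrt{T_{j+1}}$, on date $j+1$, and zero on other dates. If $c_0$ is small in terms of the dates, Markov's inequality shows that all three are admissible with probability at least $0.99$. The last two have continuation values $\OU_\rho F_A^{\pm}$ at date $j$, and these differ by $\OU_\rho F_A$.

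We have $\OU_\rho F_A(x)=\ip A{m(x_1)\otimes\dots\otimes m(x_k)}$, where $m$ is $\OU_\rho$ applied to $y\mapsto y/|y|$. The linear part of $y/|y|$ is $by/\sqrt d$, with $b=\E|G|/\sqrt d$. Since $\operatorname{Var}|G|\le1$, we have $1-1/d\le b^2\le1$. Therefore
\begin{equation}\label{mprop}
\mu^2:=\E|m(G)|^2\ge\rho^2(1-1/d),\qquad\E\big|m(G)-\rho bG/\sqrt d\big|^2\le\rho^2/d.
\end{equation}
By rotation invariance,
\begin{equation}\label{iso}
\|\OU_\rho F_A\|=\mu^kd^{-k/2}|A|,\qquad\mu^k\ge\rho^k/\sqrt2.
\end{equation}

\emph{A general bound.} We claim that $N^*(\eps,p)>d^k/4$ whenever $\eps\le\sigma\rho^k/6$. Otherwise, run the algorithm on $F_A^+$ and on $F_A^-$ and subtract the outputs. This estimates $\OU_\rho F_A$ within $2\eps$, with probability at least $0.79$, from at most $d^k/2$ adaptively chosen values of $F_A$.

Each such value is a linear functional of $A$. By induction on the number of evaluations, given these values and the algorithm's randomness, $A$ is Gaussian with covariance $\sigma^2$ times a projection of rank $r\ge d^k/2\ge16$. By Anderson's and Chebyshev's inequalities, every estimate $\hat A$ satisfies
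\[
\Pr(|\hat A-A|^2\le\sigma^2r/2)\le\Pr(\chi_r^2\le r/2)\le8/r\le1/2.
\]
Project the estimated function onto the range of $A\mapsto\OU_\rho F_A$ and use \eqref{iso}. Its error exceeds $\sigma\rho^k/3\ge2\eps$ with probability at least $1/2$, a contradiction.

\emph{Part (i).} Use the net design with $k=k_\eps-C$, for a large integer $C$, and $d=\lfloor(\log_5p)/k\rfloor$. The definition of $k_\eps$ gives $\rho^k/\sqrt k\ge\rho^{1-C}\eps$, so the claim applies.

\emph{Part (ii).} Use the independent design with $k=\lfloor\theta^{-1}\log(1/\eps)\rfloor$ and $d=\lfloor c_0^2/(36k^2\eps)\rfloor$. Then $kd\le1/\eps$ and $\rho^k\ge\sqrt\eps$, so $\sigma\rho^k\ge6\eps$. Finally, $k\log d\sim\theta^{-1}\log^2(1/\eps)$.

\emph{Part (iii).} We use the dimension argument of Barron (1993). Take $d=32k$, so that $\sigma\ge ck^{-3/2}$. Fix an admissible $A$ with $|A|^2\ge\sigma^2d^k/2$. For $k=k_\eps-\lceil C\log k_\eps\rceil$, \eqref{iso} gives $\|\OU_\rho F_A\|\ge\sigma\rho^k/2\ge4\eps$.

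Divide the factors into $\lfloor p/d\rfloor$ blocks of size $d$, and place $F_A$ on each set of $k$ blocks. The resulting functions $\OU_\rho F_A$ are orthogonal, since each is odd in each of its blocks. Each lies within $2\eps$ of the given space. After normalization, each has a projection of squared norm at least $3/4$ on that space. Bessel's inequality gives $M\ge\frac34\binom{\lfloor p/d\rfloor}k$.\qed

\subsection*{A.4 Proof of Theorem \ref{t4}}
The following level-set estimate, in the manner of Talenti (1976), replaces a density assumption.

\begin{lemma}\label{l8}
Let $U=\OU_\rho g$ with $\|g\|\le1$ and $\rho\le e^{-\theta/2}$. The quantile function $q$ of $U(G)$ satisfies, for $0<s<t<1$,
\[
q(t)-q(s)\le\frac{\pi\,(t-s)}{2\theta\min(s,1-t)^2}.
\]
\end{lemma}
\begin{proof}
Put $h=q(t)-q(s)$ and $\psi=\min\{(U-q(s))^+,h\}$. Let $\mathcal L$ be the operator that multiplies Hermite components of degree $l$ by $l$. Then $\|\mathcal LU\|\le\sup_ll\rho^l\le1/\theta$, and
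\[
\E|\nabla\psi|^2=\E\ip{\nabla\psi}{\nabla U}=\E(\psi\,\mathcal LU)\le h/\theta.
\]
We have $\psi=0$ with probability at least $s$, and $\psi=h$ with probability at least $1-t$. The gradient of $\psi$ vanishes almost everywhere outside $\{q(s)<U<q(t)\}$, an event of probability at most $t-s$. The Gaussian $L^1$ Poincar\'e inequality and Cauchy--Schwarz give
\[
h\min(s,1-t)\le\E|\psi-\E\psi|\le\sqrt{\pi/2}\;\E|\nabla\psi|\le\{\pi(t-s)h/(2\theta)\}^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(i) Put $\eta=\eps^{2/3}$, so that $\Pr(|\hat U_0-U_0|>\eta)\le\eta$. If $q$ is the quantile function of the loss, then
\[
q(1-\alpha-\eta)-\eta\le\widehat\VaR\le q(1-\alpha+\eta)+\eta.
\]
Lemmas \ref{l6} and \ref{l8} give the first bound. Expected shortfall is the supremum of $\E\{(\pi_0-U_0)Y\}$ over $0\le Y\le1/\alpha$ with $\E Y=1$. Such $Y$ have $\|Y\|\le\alpha^{-1/2}$, which gives the second bound.

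(ii) We may take $\pi_0=0$. Use the net design on $\R^{(k+1)d}$ with $d=\lfloor(\log_5p)/(k+1)\rfloor$. Consider the random European payoffs $F_A$ of orders $k$ and $k+1$, both with $\sigma=c_0/(2\sqrt{k+1})$. Each is admissible with probability at least $0.99$. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)>0$. Take $k=k_\eps-C$, with $C$ so large that $z\sigma(\rho^k-\rho^{k+1})>3\eps$. It suffices to derive a contradiction along any sequence with $d\to\infty$ and $N^2=o(d^k)$.

First, under the prior of order $r\in\{k,k+1\}$, we show that $\VaR\to z\sigma\rho^r$ in probability. For fixed $x$, the variable $\OU_\rho F_A(x)$ is centered Gaussian with standard deviation $\sigma\prod_l|m(x_l)|$. For Gaussian $x$, this tends to $\sigma\rho^r$ in probability by \eqref{mprop}. The direction of $m(G)$ is uniform, so the correlation of the values at two independent points has second moment $d^{-r}\to0$. Hence, for each $u$, the random variable $\Pr\{-\OU_\rho F_A(G)\le u\sigma\rho^r\mid A\}$ has mean tending to $\Phi(u)$ and variance tending to zero. Convergence of the quantile follows.

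Second, given the paths, the $N$ payoffs have law $\mathcal N(0,\sigma^2K)$, where $K_{ii}=1$ and $\E K_{ii'}^2=d^{-r}$ for $i\ne i'$. Thus $\E|K-I|^2\le N^2d^{-r}\to0$. When $|K-I|\le1/2$, the Kullback--Leibler divergence from $\mathcal N(0,\sigma^2I)$ is at most $|K-I|^2$. By Pinsker's inequality, the total variation distance between the laws of the data under the two priors tends to zero.

An $\eps$-accurate estimator would nevertheless identify each prior with probability at least $0.89-o(1)$. This is the required contradiction.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.} 211. arXiv:1309.3315.
\item Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39.
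\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Chen, J., Sit, T. and Wong, H. Y. (2019). Simulation-based Value-at-Risk for nonlinear portfolios. arXiv:1904.09088.
\item De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
\item Defant, A., Popa, D. and Schwarting, U. (2010). Coordinatewise multiple summing operators in Banach spaces. \emph{J. Funct. Anal.} 259.
\item Egloff, D. (2005). Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Ann. Appl. Probab.} 15.
\item Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. \emph{Proc. STOC}. arXiv:2109.10162.
\item Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18.
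\item Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7.
\item Gonon, L. (2024). Deep neural network expressivity for optimal stopping problems. \emph{Finance Stoch.} 28.
\item Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. \emph{Management Sci.} 56.
\item Lin, T.-C., Kim, I. H. and Hsieh, M.-H. (2023). A new operator extension of strong subadditivity of quantum entropy. \emph{Lett. Math. Phys.} 113.
\item Longstaff, F. A. and Schwartz, E. S. (2001). Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.} 14.
\item Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.
\item Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
\item Queyranne, M. (1998). Minimizing symmetric submodular functions. \emph{Math. Program.} 82.
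\item Talenti, G. (1976). Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa} 3.
\item Yang, J. and Li, G. (2024). Gradient-enhanced sparse Hermite polynomial expansions for pricing and hedging high-dimensional American options. arXiv:2405.02570.
\item Zanger, D. Z. (2013). Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. \emph{Finance Stoch.} 17.
\end{list}
\end{document}
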